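# Fully Parallel Hyperparameter Search: No Free Lunch for Space-Filling off the Axes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Space-filling designs can beat random search by a constant factor when the critical variables of the objective are coordinates. We bound this gain, over designs and objective functions simultaneously, when the objective is not aligned with the axes.

First, fix the dimension $d$ and let the objective be an arbitrary function of $k$ generic affine forms. As the budget grows, no design exceeds the success probability of random search with the same limit distribution by more than $1/(e(d-k+1))$. An arbitrarily small random misalignment is enough. For the mean distance to the optimum in a random subspace, the gain is at most a factor $1+1/(d-k+1)$ in budget.

Second, let the objective be any function of all $d$ variables, randomly rotated. We give a non-asymptotic bound showing that an $n$-point design on a sphere can have a fixed advantage only if its effective dimension is $O(\log^2 n)$. The proofs use a determinant inequality for sums of ridge functions and a local lemma on the rotation group.

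| Objective | Designs | Regime | Gain over random search |
|---|---|---|---|
| Distance along one axis | Centered LHS | any $d$, $n\to\infty$ | advantage $1/e$, budget factor $2$ (easy) |
| Any function of $k$ generic affine forms | Any with limit $P_s$ | $d$ fixed, $n\to\infty$ | **advantage $\le 1/(em)$** (Thm. 1) |
| Distance in a random $k$-subspace | Any with limit $P_s$ | $d$ fixed, $n\to\infty$ | **budget factor $\le 1+1/m$** (Cor. 1) |
| Distance in a random $k$-subspace | Thin shell, most pairs nearly orthogonal | $d\to\infty$, any $n$ | **none** (Cor. 2) |
| Any function, randomly rotated | Any on a sphere | $\log^2 n=o(D)$ | **none** (Thm. 2) |
| Any function, randomly rotated | LHS, scrambled Halton or Hammersley | $\log^3 n=o(d)$ | **same law of regret** (Prop. 3) |

*Table 1: Asymptotic gains for $n$ points in dimension $d$. Here $m=d-k+1$, and $D$ is the effective dimension of the design. Bold entries are new.*

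## 1 Introduction

A one-shot optimizer evaluates a function $f$ at $n$ points chosen in advance and keeps the best one. Bergstra and Bengio (2012) argued that random search suits this task because only a few variables matter. Bousquet et al. (2017) obtained further gains from low-discrepancy sequences. Cauwet et al. (2019) showed that several classical designs have the same stochastic dispersion as random search up to constants, and turned to reshaping the search distribution.

That comparison leaves open how large the constants can be, and whether some other design could do much better on some other objective. The hidden assumption also matters: the critical variables are coordinates, whereas an objective may depend on combinations such as the logarithm of learning rate over batch size. We give bounds that require no knowledge of how the design was built and no regularity of the objective.

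**Contributions.** Section 3 treats the classical regime of fixed dimension and large budget. Suppose that the objective depends on $k$ generic affine forms, and that random search expects $\Lambda$ hits in a given sublevel set. We show that every design with the same limit distribution misses this set with asymptotic probability at least
$$\Big(1-\frac{\Lambda}{d-k+1}\Big)_+^{\,d-k+1},$$
averaged over the affine forms. Perfect stratification would give $(1-\Lambda)_+$, and random search gives $e^{-\Lambda}$. Each useless variable thus pushes the bound toward the value for random search.

Section 4 treats high dimension and needs no useless variable. After a random rotation, a design that spreads over many directions cannot beat random search on any objective. If its points are pairwise nearly orthogonal, its performance depends only on their distances to the center. Section 5 applies this to the usual samplers and shows the role of the hypotheses.

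**Space-filling, reshaping and random projections.** Reshaping chooses the search distribution $P_s$ given the prior $P_0$ of the optimum. It has been developed by Meunier et al. (2020) and Pronzato and Zhigljavsky (2026). We bound what can be gained once that choice is made. The No Free Lunch theorem of Wolpert and Macready (1997) averages over all functions on a finite domain. We only average over linear or affine changes of variables, which preserve convexity and smoothness.

The closest earlier result is due to Benjamini, Schramm and Sodin (2011), who refine Diaconis and Freedman (1984). They show that suitably separated points of a high-dimensional sphere, projected on one random direction, are Poisson in a microscopic window around a fixed value. Related Poisson limits are known for spin systems (Bovier and Kurkova, 2006; Borgs et al., 2009). In fixed dimension, lattices have non-Poisson limits (Marklof and Strömbergsson, 2010). Our Theorem 1 holds in every fixed dimension, assumes no separation, and is uniform over all target sets.

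For spherical caps, Hoehner and Kur (2025) show that antipodal configurations cover asymptotically no more than random ones when $\log n=o(\sqrt d)$. Our Theorem 2 allows any Borel set in place of a cap. Its two-sided part is an analogue of the Gaussian comparison inequalities of Berman (1964) and Piterbarg (1996), with an error that does not depend on the boundaries of the sets.

## 2 Space-filling designs

A design is a list $X_n=(x_1,\dots,x_n)$ of points of $\mathbb R^d$. A sequence of designs has *limit* $P_s$ if its empirical measures converge weakly to $P_s$. Our theorems are stated for deterministic designs. For a randomized design independent of the objective, one conditions on the design, passing to almost surely convergent subsequences when needed.

**Latin Hypercube Sampling (LHS)** assigns the $n$ intervals $[j/n,(j+1)/n)$ to the $n$ points by an independent uniform permutation in each coordinate. Each entry is drawn uniformly in its interval. The centered version takes midpoints.

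**Scrambled Halton** uses the digits of $i$ in base $b_l$, the $l$-th prime, for coordinate $l$ of point $i$. We apply the nested uniform scrambling of Owen (1995). **Scrambled Hammersley** has $d-1$ such coordinates and one drawn uniformly in $[(i-1)/n,i/n)$.

**Recentering**, for unbounded variables, maps each entry $z$ to $\lambda g^{-1}(z)$, where $g$ is the normal distribution function and $\lambda>0$.

**Performance measure.** Let $f$ be a random objective and let $x'_1,\dots,x'_n$ be a reference random search. The *advantage* of the design at level $y$ is
$$\operatorname{adv}(f,y)=\mathbb P\big(\min_i f(x_i)\le y\big)-\mathbb P\big(\min_i f(x'_i)\le y\big).$$
A bound that is uniform in $y$ controls the whole distribution of the simple regret.

**Critical vs useless variables.** In Section 3 the objective is $f(x)=F(\Theta x+b)$, where $F:\mathbb R^k\to\mathbb R$ is Borel and $1\le k\le d$. We call the random pair $(\Theta,b)\in\mathbb R^{k\times d}\times\mathbb R^k$ *generic* if it has a density. For example, $\Theta$ may be a coordinate projection plus arbitrarily small Gaussian noise, and $b=-\Theta x^*$ for an independent optimum $x^*$ with a density. Throughout, $m=d-k+1$.

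**Effective dimension.** For nonzero points, put $u_i=x_i/|x_i|$ and $\rho_{ij}=\langle u_i,u_j\rangle$. The effective dimension is
$$D=n^2\Big/\sum_{i,j}\rho_{ij}^2 .$$
We have $D\le\min(n,d)$, and $D=d$ when $\frac1n\sum_i u_iu_i^\top=I/d$.

## 3 Theory in fixed dimension: how large is the constant factor?

For a positive semidefinite matrix $Y$ with eigenvalues $\sigma_j$, let
$$\Phi(Y)=\prod_j(1-\sigma_j)_+ .$$
This function is continuous and takes values in $[0,1]$. It equals $\det(I-Y)$ if $Y\preceq I$, and $0$ otherwise.

Attach a rank-one orthogonal projection to each point of the design, and let $Y$ be the sum of these projections over the points that hit the target. Then $\Phi(Y)$ is exactly the indicator of a miss. We show that, although $\Phi$ is not convex, it obeys Jensen's inequality for such sums in the large-budget limit.

### 3.1 A determinant inequality

A convex function $\varphi$ on $\mathbb R^N$ has a second-order Taylor expansion almost everywhere. Its Hessian $\nabla^2\varphi$ is the density of the absolutely continuous part of its distributional Hessian (Evans and Gariepy, 2015, Chapter 6). Hence the Hessians of its mollifications converge to $\nabla^2\varphi$ almost everywhere.

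The first lemma is a form of a quasiconvexity theorem of Šverák (1992). The proof is the contact-set argument of Alexandrov, Bakelman and Pucci.

**Lemma 1.** *Let $\varphi_n\to\varphi$ locally uniformly, where the $\varphi_n$ are convex functions on $\mathbb R^N$ with Lipschitz gradients. For every box $Q$,*
$$\liminf_n\int_Q\Phi(\nabla^2\varphi_n)\ge\int_Q\Phi(\nabla^2\varphi).$$

*Proof.* Pass to a subsequence that attains the lower limit and along which $\Phi(\nabla^2\varphi_n)$ converges weak-\* in $L^\infty$ to some $\omega$. Let $\theta_0$ be a Lebesgue point of $\omega$ at which $\varphi$ has a second-order expansion. It suffices to show that $\omega(\theta_0)\ge\det S$ when $S=I-\nabla^2\varphi(\theta_0)$ is positive definite.

After a translation and the subtraction of an affine function, $\theta_0=0$ and
$$\tfrac12|\theta|^2-\varphi(\theta)=\tfrac12|\theta|_S^2+o(|\theta|^2),\qquad |\theta|_S^2=\langle\theta,S\theta\rangle .$$
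Put $\psi_n=\frac12|\theta|^2-\varphi_n$ and $B_r=\{|\theta|_S\le r\}$, and fix $0<\epsilon<1$. For small $r$ and then large $n$, we have $|\psi_n-\frac12|\theta|_S^2|<\epsilon^2r^2/4$ on $B_r$.

Let $v\in B_{(1-\epsilon)r}$. Up to an additive constant, $\psi_n(\theta)-\langle Sv,\theta\rangle$ is within $\epsilon^2r^2/4$ of $\frac12|\theta-v|_S^2$. It is therefore smaller at $v$ than anywhere on $\partial B_r$, and has an interior minimum. At that minimum $\nabla\psi_n=Sv$, and $\nabla^2\psi_n\succeq0$ if the Hessian exists. The area formula for the Lipschitz map $\nabla\psi_n$ gives
$$(1-\epsilon)^N\det S\;|B_r|\le\int_{B_r}\Phi(\nabla^2\varphi_n).$$
Let $n\to\infty$, then $r\to0$, then $\epsilon\to0$. ∎

A *ridge field* on $\mathbb R^{k\times N}$ is a finite sum
$$Y(T)=\sum_i h_i(Tv_i)\,v_iv_i^\top,$$
where the $v_i\in\mathbb R^N$ are unit vectors and the $h_i:\mathbb R^k\to[0,\infty)$ are bounded Borel functions. As a function of any one row of $T$, a ridge field is the Hessian of a convex function. This allows us to apply Lemma 1 row by row.

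**Lemma 2.** *Let ridge fields $Y_n$ converge as distributions to $\bar Y\in L^1_{\rm loc}$. Then every weak-\* limit point of $\Phi(Y_n)$ is at least $\Phi(\bar Y)$ almost everywhere.*

*Proof.* Pass to a subsequence with $\Phi(Y_n)\to\omega$ weak-\*. Fix a box $Q=Q_1\times\dots\times Q_k$, with one factor for each row. Since $Y_n\succeq0$, the sequence is bounded in $L^1_{\rm loc}$.

Let $\zeta_\tau$ be a standard mollifier of radius $\tau$ on $\mathbb R^N$, and let $*_l$ denote convolution in row $l$. Then $Y_n*_l\zeta_\tau$ is again a ridge field: each $h_i$ is convolved in its $l$-th variable with a marginal of $\zeta_\tau$. This new sequence is also bounded in $L^1_{\rm loc}$.

*Claim.* For any sequence of ridge fields bounded in $L^1_{\rm loc}$, any $l$ and any $\epsilon>0$, there are $\tau\le\epsilon$ and a subsequence along which
$$\int_Q\Phi(Y_n)\ge\int_Q\Phi(Y_n*_l\zeta_\tau)-\epsilon. \tag{1}$$

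Take $l=k$. Write $\theta$ for the last row, and draw the other rows $T'$ uniformly in $Q_1\times\dots\times Q_{k-1}$. For the terms $(h_i,v_i)$ of $Y_n$, define $\varphi_{n,i}$ by
$$\varphi_{n,i}''=h_i(T'v_i,\cdot),\qquad \varphi_{n,i}(0)=\varphi_{n,i}'(0)=0 .$$
The random function $\varphi_n(\theta)=\sum_i\varphi_{n,i}(\langle\theta,v_i\rangle)$ is convex and has a Lipschitz gradient. Its Hessian is $Y_n(T',\cdot)$ almost everywhere. Moreover,
$$\sup_{|\theta|\le R}|\nabla\varphi_n|\le\sum_i\int_{-R}^R\varphi_{n,i}''\le C_N\int_{|\theta|\le R+1}\operatorname{tr}Y_n(T',\theta)\,d\theta ,$$
because each section of the ball of radius $R+1$ at height at most $R$ contains a unit $(N-1)$-ball.

The right side has bounded expectation, and $\varphi_n(0)=0$. By the Arzelà–Ascoli and Prokhorov theorems, a subsequence of $\varphi_n$ converges in law, for the locally uniform topology, to a random convex function $\varphi$.

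For convex $\phi$, set
$$J_\tau(\phi)=\int_{Q_k}\Phi(\nabla^2(\phi*\zeta_\tau)),\qquad J_0(\phi)=\int_{Q_k}\Phi(\nabla^2\phi).$$
For $\tau>0$ the functional $J_\tau$ is bounded and continuous, and $J_\tau\to J_0$ pointwise as $\tau\to0$. Skorokhod's representation, Lemma 1 and Fatou's lemma give
$$\liminf_n\mathbb EJ_0(\varphi_n)\ge\mathbb EJ_0(\varphi)=\lim_{\tau\to0}\mathbb EJ_\tau(\varphi)=\lim_{\tau\to0}\lim_n\mathbb EJ_\tau(\varphi_n).$$
This proves (1).

Now apply the claim to the $k$ rows in turn. We obtain a mollifier $\zeta=\zeta_{\tau_1}\otimes\dots\otimes\zeta_{\tau_k}$ on $\mathbb R^{k\times N}$ with all $\tau_l\le\epsilon$. Since $Y_n*\zeta\to\bar Y*\zeta$ pointwise,
$$\int_Q\omega\ge\int_Q\Phi(\bar Y*\zeta)-k\epsilon .$$
As $\epsilon\to0$, we have $\bar Y*\zeta\to\bar Y$ in $L^1(Q)$. Hence $\int_Q\omega\ge\int_Q\Phi(\bar Y)$ for every box $Q$. ∎

We also use the existence of a radial isotropic position.

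**Lemma 3** (Tyler, 1987; Dümbgen and Tyler, 2005). *Let $\mu$ be a probability measure on $\mathbb R^N\setminus\{0\}$. Suppose that $\mu(L)<\dim L/N$ for every linear subspace $L$ with $0<\dim L<N$. Then some invertible matrix $C$ satisfies*
$$\int\frac{Cv\,(Cv)^\top}{|Cv|^2}\,d\mu(v)=\frac IN .$$

### 3.2 All designs, all objectives

**Property 1.** *Let the designs $X_n$ have a limit $P_s$ with a density $p_s$, and let $(\Theta,b)$ be generic. Let $A_n\subset\mathbb R^k$ be Borel sets of volume $O(1/n)$, and put $\Lambda_n=nP_s\{x:\Theta x+b\in A_n\}$. Then*
$$\mathbb P(\Theta x_i+b\notin A_n\text{ for all }i)\ \ge\ \mathbb E\Big(1-\frac{\Lambda_n}{m}\Big)_+^{m}-o(1).$$

*Proof.* It suffices to show that every subsequence has a further subsequence along which the inequality holds. We may thus assume that the measures $\nu_n=n\mathbf 1_{A_n}dz$ converge vaguely to a finite measure $\nu$. We may also assume that the indicator of a miss, as a function of $(\Theta,b)$, converges weak-\* to some $\omega$.

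*Step 1: the limit of $\Lambda_n$.* For $\Theta$ of full rank, let $q_\Theta$ be the density of the image of $P_s$ under $\Theta$. Then $\Lambda_n=\int q_\Theta(z-b)\,d\nu_n(z)$. Approximating $q_\Theta$ in $L^1$ by compactly supported continuous functions shows that $\Lambda_n$ converges in $L^1_{\rm loc}(db)$ to $\Lambda=\int q_\Theta(z-b)\,d\nu(z)$. Hence $\Lambda_n\to\Lambda$ in probability. It remains to prove that $\omega\ge(1-\Lambda/m)_+^m$ almost everywhere.

Define a measure $\mu_{\Theta,b}$ on $\mathbb R^d$ by
$$\int h\,d\mu_{\Theta,b}=\det(\Theta\Theta^\top)^{-1/2}\int d\nu(z)\int_{\Theta x+b=z}h(x)\,p_s(x)\,d\mathcal H^{d-k}(x).$$
By the coarea formula, its mass is $\Lambda$ for almost all $(\Theta,b)$. Also $\int\Lambda\,db=\nu(\mathbb R^k)$, so $\Lambda$ is locally integrable. The measure $\mu_{\Theta,b}$ vanishes on affine subspaces of dimension less than $d-k$.

*Step 2: the ridge fields.* Let $N=d+1$ and $\tilde x=(x,1)$. For an invertible $N\times N$ matrix $C$, put $v(x)=C\tilde x/|C\tilde x|$ and
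$$Y_n^C(\Theta,b)=\sum_i\mathbf 1_{A_n}(\Theta x_i+b)\,v(x_i)v(x_i)^\top .$$
This is a ridge field in the variable $T=(\Theta,b)C^{-1}$, with $h_i(z)=\mathbf 1_{A_n}(|C\tilde x_i|z)$. The indicator of a miss equals $\Phi(Y_n^C)$.

For a test function $\chi$, let $\hat\chi(x,z)=\int\chi(\Theta,z-\Theta x)\,d\Theta$. Then
$$\int\chi\,Y_n^C=\frac1n\sum_i v(x_i)v(x_i)^\top\int\hat\chi(x_i,z)\,d\nu_n(z).$$
The function $\hat\chi$ is bounded and continuous, and it has bounded support in $z$ when $x$ is bounded. The inner integral is therefore uniformly bounded and converges locally uniformly in $x$. In the limit we may replace $\nu_n$ by $\nu$ and the empirical measure by $P_s$. By the coarea formula, $Y_n^C$ converges as a distribution to
$$\bar Y^C=\int v(x)v(x)^\top d\mu_{\Theta,b}(x).$$
Lemma 2 gives $\omega\ge\Phi(\bar Y^C)$ outside a null set. The same null set serves for all rational $C$, and hence for all invertible $C$ by continuity.

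*Step 3: the choice of $C$.* Fix $(\Theta,b)$ outside that null set. The cases $\Lambda=0$ and $\Lambda\ge m$ are immediate, so let $0<\Lambda<m'<m$.

Mix the image of $\mu_{\Theta,b}/\Lambda$ under $x\mapsto\tilde x$, with weight $m'/N$, and a standard Gaussian, with weight $1-m'/N$. This mixture gives mass $0$ to linear subspaces of dimension less than $m$. It gives mass at most $m'/N<m/N$ to the other proper subspaces. Lemma 3 therefore provides $C$ with $\bar Y^C\preceq(\Lambda/m')I$.

The eigenvalues of $\bar Y^C$ lie in $[0,\Lambda/m']$ and sum to $\Lambda$. On this interval, concavity gives
$$\log(1-\sigma)\ge\frac{\sigma m'}{\Lambda}\log\Big(1-\frac\Lambda{m'}\Big).$$
Hence $\Phi(\bar Y^C)\ge(1-\Lambda/m')^{m'}$. Let $m'\to m$. ∎

**Theorem 1.** *Let $X_n\subset[0,1]^d$ be any designs with a limit $P_s$ whose density is positive and continuous on $(0,1)^d$. Take independent sampling from $P_s$ as the reference. For every generic $(\Theta,b)$,*
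$$\limsup_{n\to\infty}\ \sup_{F,\,y}\ \operatorname{adv}\big(F(\Theta\,\cdot+b),y\big)\ \le\ \frac1{e\,(d-k+1)},$$
*where the supremum is over all Borel functions $F:\mathbb R^k\to\mathbb R$ and all levels $y$.*

*Proof.* We first note that, for $t\ge0$,
$$e^{-t}-(1-t/m)_+^m\le1/(em). \tag{2}$$
The left side vanishes at $0$. At a critical point in $(0,m)$ we have $e^{-t}=(1-t/m)^{m-1}$, so it equals $te^{-t}/m\le1/(em)$. For $t\ge m$ it is at most $e^{-m}\le1/(em)$.

Let $A_n=\{F_n\le y_n\}$ be any sequence of sublevel sets. Random search misses $A_n$ with probability at most $\mathbb Ee^{-\Lambda_n}$. If $|A_n|=O(1/n)$, Property 1 and (2) give the result.

In general, pass to a subsequence along which $n|A_n\cap U|$ converges in $[0,\infty]$ for every rational open cube $U$. Let $Z$ be the complement of the union of the cubes with a finite limit. For $\Theta$ of full rank, put $P=\Theta[0,1]^d$. There are three cases.

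1. *$Z$ meets the interior of $P+b$.* The density $q_\Theta$ is locally bounded below in the interior of $P$. Hence $\Lambda_n\to\infty$, and this event contributes at most $o(1)$ to the advantage.
2. *$Z$ is disjoint from $P+b$.* These $(\Theta,b)$ form an open set, which we exhaust by compact sets $L$. The union of the sets $P+b$ over $L$ is compact and disjoint from $Z$. Its intersection with $A_n$ therefore has volume $O(1/n)$. Conditionally on $(\Theta,b)\in L$, the advantage is at most $1/(em)+o(1)$.
3. *$b\in(Z-P)\setminus(Z-\operatorname{int}P)$.* Each point of this set lies in the closure of an open convex set $z-\operatorname{int}P$ that is disjoint from it. The set thus contains none of its density points, and is null.

Adding the three contributions proves the theorem. ∎

### 3.3 Stochastic dispersion in a random subspace

Let $\Pi$ be the orthogonal projection on a uniformly random $k$-dimensional subspace. Let $x^*\sim P_0$ be independent of it, and put
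$$R_n=n^{1/k}\min_i|\Pi(x_i-x^*)| .$$
Let $\kappa$ be the volume of the unit ball of $\mathbb R^k$, and let $q$ be the density at $\Pi x^*$ of the image of $P_s$ under $\Pi$. For random search, Lebesgue differentiation gives $\mathbb P(R_n>y)\to\mathbb Ee^{-\kappa qy^k}$. This limit law has mean
$$c_{\rm rand}=\Gamma(1+1/k)\,\mathbb E(\kappa q)^{-1/k}.$$

**Corollary 1.** *Let $P_0$ and $P_s$ have densities. For any designs with limit $P_s$,*
$$\liminf_n\mathbb P(R_n>y)\ge\mathbb E\big(1-\kappa qy^k/m\big)_+^m,\qquad \liminf_n\mathbb ER_n\ge(1+1/m)^{-1/k}\,c_{\rm rand}.$$

*Proof.* Take the row space of a standard Gaussian matrix $\Theta$, and $b=-\Theta x^*$. Then $|\Pi v|=|S\Theta v|$ with $S=(\Theta\Theta^\top)^{-1/2}$. Split the full-rank matrices into countably many Borel pieces, on each of which a fixed matrix $S_0$ satisfies
$$|S_0z|\le|Sz|\le(1+\epsilon)|S_0z|\quad\text{for all }z .$$

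On a piece, apply Property 1 to $A_n=\{z:|S_0z|\le yn^{-1/k}\}$. A miss implies $R_n>y$, and $\limsup\Lambda_n\le(1+\epsilon)^k\kappa qy^k$ almost surely. Summing over the pieces and letting $\epsilon\to0$ gives the first bound.

Integrating in $y$ with Fatou's lemma gives
$$\liminf_n\mathbb ER_n\ge c_{\rm rand}\,\frac{m^{1/k}\,\Gamma(m+1)}{\Gamma(m+1+1/k)} .$$
Finally, $\Gamma(m+1+1/k)\le(m+1)^{1/k}\Gamma(m+1)$ by log-convexity. ∎

Since the distance scales as $n^{-1/k}$, no design is worth more than $n/m$ extra random points. By projecting to a fixed dimension, we can also let $d$ and $n$ grow together at arbitrary rates.

**Corollary 2.** *Fix $k$, let $d\to\infty$ and take $P_0=\mathcal N(0,I_d)$. Consider designs of any sizes such that, for two independent uniform picks $x,x'$ from the design, $|x|^2/d\to\lambda^2>0$ and $\langle x,x'\rangle/d\to0$ in probability. Then $\liminf\mathbb P(R_n>y)$ is at least the limit for random search from $\mathcal N(0,\lambda^2I_d)$.*

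*Proof.* The hypotheses force $n\to\infty$. Fix $r\ge k$. Let $B$ be an $r\times d$ matrix with independent $\mathcal N(0,1/d)$ entries. Let $\Xi$ be an independent uniform $k\times r$ matrix with orthonormal rows. The row space of $\Xi B$ is uniformly distributed.

As in Diaconis and Freedman (1984), the empirical measure of the $Bx_i$ tends to $\mathcal N(0,\lambda^2I_r)$ in probability. Indeed, its characteristic function at $t$ has mean $\mathbb Ee^{-|t|^2|x|^2/2d}$ and mean squared modulus $\mathbb Ee^{-|t|^2|x-x'|^2/2d}$. Also $BB^\top\to I_r$ in probability.

Pass to a subsequence along which both limits are almost sure, and condition on $B$. Then $|\Pi v|=(1+o(1))|\Xi Bv|$ uniformly in $v$ and $\Xi$, and $Bx^*\to\mathcal N(0,I_r)$ in total variation. Apply Corollary 1 in dimension $r$, where the law of $q$ does not depend on $r$. Remove the conditioning by Fatou's lemma and let $r\to\infty$. ∎

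## 4 Theory in high dimension: rotations & radii

Theorem 1 draws its strength from useless variables. We now allow $f(x)=F(Ox)$, where $F:\mathbb R^d\to\mathbb R$ is any Borel function and $O$ is uniform on $SO(d)$. By averaging, the results apply to every random objective whose law is rotation invariant.

Rotations preserve norms, so the reference is *random search with the same radii*: $x'_i=|x_i|U_i$, with the $U_i$ independent and uniform on $S^{d-1}$. We assume $n,d\ge3$ and $x_i\neq0$.

Let $h_i:S^{d-1}\to[0,1]$ have mean $p_i$. Fix $\eta\ge0$, and write $i\sim j$ if $i\ne j$ and $|\rho_{ij}|>\eta$. Put
$$\beta=\eta+\frac{4\log(2n)}{d-1},\qquad H=\sum_ip_i\log\frac1{p_i}.$$

We use heat-flow interpolation, a standard method (Carlen et al., 2004; Bakry et al., 2014). For Lemma 4, let the $h_i$ be smooth with values in $(0,1)$. With $P_t$ the heat semigroup of the sphere, put
$$y_i=Ou_i,\qquad M_i=P_th_i(y_i),\qquad a_i=\nabla P_th_i(y_i),$$
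$$G_{ij}=\rho_{ij}\langle a_i,a_j\rangle-\langle a_i,y_j\rangle\langle a_j,y_i\rangle .$$

**Lemma 4.** *The matrix $G$ is positive semidefinite. For every $\Psi\in C^2((0,1)^n)$,*
$$\mathbb E\,\Psi\big((h_i(y_i))_i\big)-\Psi(p)=\int_0^\infty\mathbb E\sum_{i,j}\partial_{ij}\Psi(M)\,G_{ij}\,dt. \tag{3}$$
*Moreover, let $w_{ij}=w_{ji}\ge0$ be functions of $(t,O)$ that vanish when $i=j$ or $i\sim j$. If $\sum_jw_{ij}M_j\le1$ for all $i$, then*
$$\int_0^\infty\mathbb E\sum_{i,j}w_{ij}|G_{ij}|\,dt\le\beta H. \tag{4}$$

*Proof.* For $r<s$, let $\mathcal D_{rs}$ be the derivative along $O\mapsto\exp(\epsilon(e_re_s^\top-e_se_r^\top))O$. These derivatives are antisymmetric for Haar measure. On functions of $Ou_i$, the sum $\sum_{r<s}\mathcal D_{rs}^2$ acts as the spherical Laplacian. We have
$$\mathcal D_{rs}M_i=(a_i)_r(y_i)_s-(a_i)_s(y_i)_r,$$
so $\sum_{r<s}\mathcal D_{rs}M_i\,\mathcal D_{rs}M_j=G_{ij}$. Thus $G$ is a Gram matrix. Differentiating $\mathbb E\Psi(M)$ in $t$ and integrating by parts gives (3).

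Taking $\Psi(z)=z_i\log z_i$ in (3) yields
$$\int_0^\infty\mathbb E\frac{|a_i|^2}{M_i}\,dt\le p_i\log\frac1{p_i}. \tag{5}$$

Put $c_i=\eta|a_i|^2+\max_j\langle a_i,y_j\rangle^2$. When $|\rho_{ij}|\le\eta$, the arithmetic–geometric mean inequality gives
$$|G_{ij}|\le\frac12\Big(\frac{M_j}{M_i}c_i+\frac{M_i}{M_j}c_j\Big).$$
Therefore $\sum_{i,j}w_{ij}|G_{ij}|\le\sum_ic_i/M_i$.

Given $y_i$, we have $O^\top a_i=|a_i|\xi$ with $\xi$ uniform on the unit sphere of $u_i^\perp$. Write a standard Gaussian vector of $u_i^\perp$ as its norm times $\xi$, and apply Jensen's inequality to the squared norm. This gives
$$\mathbb E\exp\big((d-1)\langle\xi,u_j\rangle^2/4\big)\le\sqrt2 .$$
Hence $\mathbb E\max_j\langle\xi,u_j\rangle^2\le4\log(2n)/(d-1)$, and $\mathbb E[c_i\mid y_i]\le\beta|a_i|^2$. Now (4) follows from (5). ∎

To remove the pairs $i\sim j$ from (3), we use the polynomial of Shearer (1985); see also Scott and Sokal (2005). For $S\subset[n]$, let
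$$Z_S(z)=\sum_{I}\prod_{i\in I}(-z_i),$$
where $I$ ranges over the subsets of $S$ containing no pair $i\sim j$. Write $Z=Z_{[n]}$ and $\mathcal N_i=\{i\}\cup\{j:j\sim i\}$. Let $\mathcal S$ be the set of $z\in(0,1)^n$ with $Z_S(z)>0$ for all $S$. The following facts are elementary.

**Lemma 5.** *On $\mathcal S$ we have $Z=\min_SZ_S\le\prod_i(1-z_i)$, $\partial_{ij}Z\ge0$ and $\sum_jz_j\partial_{ij}Z\le1$. The derivative $\partial_{ij}Z$ vanishes if $i=j$ or $i\sim j$. Finally, if $z\in(0,1)^n$ and*
$$\delta=\prod_i(1-z_i)-\sum_{i<j,\ i\sim j}z_iz_j>0,$$
*then $z\in\mathcal S$ and $Z(z)\ge\delta$.*

*Proof.* For $i\in S$,
$$Z_S=Z_{S\setminus\{i\}}-z_iZ_{S\setminus\mathcal N_i}. \tag{6}$$
On $\mathcal S$, it follows that $Z_S$ decreases as $S$ grows, and then that $Z_S\le(1-z_i)Z_{S\setminus\{i\}}$. This proves the first assertion.

Adding the elements of $S$ one at a time in (6), and using monotonicity, gives
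$$\sum_{j\in S}z_jZ_{S\setminus\mathcal N_j}\le1-Z_S\le1 .$$
For $S=[n]\setminus\mathcal N_i$, the derivative $\partial_{ij}Z$ equals $Z_{S\setminus\mathcal N_j}$ if $j\in S$, and $0$ otherwise. This proves the assertions on derivatives.

For the last assertion, define $\delta_S$ like $\delta$ with indices restricted to $S$, so that $\delta_S\ge\delta>0$. We show $Z_S\ge\delta_S$ by induction on $|S|$. By the induction hypothesis and (6), the polynomials of proper subsets of $S$ take values in $(0,1]$. Removing an element $j$ from such a subset therefore raises its polynomial by at most $z_j$. By (6),
$$Z_S\ge(1-z_i)Z_{S\setminus\{i\}}-z_i\sum_{j\in S,\ j\sim i}z_j\ge\delta_S .\qquad∎$$

**Property 2** (Local lemma for rotations). *For all Borel $h_i:S^{d-1}\to[0,1]$,*
$$\mathbb E\prod_i\big(1-h_i(Ou_i)\big)\ \ge\ \prod_i(1-p_i)-\sum_{i<j,\ i\sim j}p_ip_j-\beta H .$$
*If there is no pair $i\sim j$, the left side is also at most $\prod_i(1-p_i)+\beta H$.*

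*Proof.* By approximation in $L^1$, take the $h_i$ smooth with values in $(0,1)$. We may assume that $\delta>0$ at $z=p$, since the lower bound is otherwise trivial.

Let $\psi$ be a smooth convex function that vanishes on $(-\infty,\epsilon/2]$, with $0\le\psi'\le1$ and $\psi(s)\ge s-\epsilon$. Set $\Psi=\psi(Z)$ on $\mathcal S$ and $\Psi=0$ elsewhere. Since $Z=\min_SZ_S$ on $\mathcal S$, we have $Z=0$ on the boundary of $\mathcal S$ in $(0,1)^n$. Hence $\Psi$ is smooth. By Lemma 5, $\Psi(z)\le\prod_i(1-z_i)$ and $\Psi(p)\ge\delta-\epsilon$.

On $\mathcal S$,
$$\partial_{ij}\Psi=\psi''(Z)\,\partial_iZ\,\partial_jZ+\psi'(Z)\,\partial_{ij}Z .$$
The first term contributes a nonnegative amount to (3), because $G\succeq0$. By Lemma 5, the second term defines admissible weights for (4). Letting $\epsilon\to0$ gives the lower bound.

If there is no pair $i\sim j$, take $\Psi(z)=\prod_i(1-z_i)$. Its Hessian has zero diagonal and off-diagonal entries $w_{ij}=\prod_{l\ne i,j}(1-M_l)$. These weights are admissible, since $\sum_jw_{ij}M_j$ is the probability of exactly one success in independent trials. Apply (3) and (4). ∎

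**Theorem 2.** *Let $f=F(O\,\cdot)$ for any Borel $F:\mathbb R^d\to\mathbb R$, and let $y$ be any level.*

*(i) Suppose that the design lies on a sphere centered at $0$, and that $\varepsilon=(\log^2n/D)^{1/3}\le1$. Then*
$$\operatorname{adv}(f,y)\le13\,\varepsilon\log^2(e/\varepsilon).$$

*(ii) For arbitrary radii, suppose that $\varepsilon=\big(\max_{i\ne j}|\rho_{ij}|+\frac{4\log(2n)}{d-1}\big)\log n\le1$. Then*
$$|\operatorname{adv}(f,y)|\le\varepsilon\log(e^2/\varepsilon).$$

*Proof.* Let $h_i(u)=\mathbf 1\{F(|x_i|u)\le y\}$, $\Lambda=\sum_ip_i$ and $\Lambda_0=\log(1/\varepsilon)$. Random search misses with probability $\prod_i(1-p_i)\le e^{-\Lambda}$. By concavity,
$$H\le\Lambda\log(n/\Lambda)\le(1+\Lambda)\log n .$$

(i) If $\Lambda>\Lambda_0$, the advantage is at most $\varepsilon$. Otherwise take $\eta=\varepsilon/\log n$. All $p_i$ equal $\Lambda/n$, and at most $n^2/(2D\eta^2)$ unordered pairs satisfy $i\sim j$. Hence the sum over these pairs in Property 2 is at most $\varepsilon\Lambda^2/2$.

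Since $D\le d$, we have $\beta\log n\le\varepsilon+12\log^2n/d\le13\varepsilon$. The advantage is therefore at most
$$\varepsilon\Lambda^2/2+13\varepsilon(1+\Lambda)\le13\varepsilon(1+\Lambda_0)^2 .$$

(ii) Take $\eta=\max_{i\ne j}|\rho_{ij}|$. If $\Lambda\le\Lambda_0$, Property 2 gives the bound $\varepsilon(1+\Lambda_0)$. Otherwise apply it to the smaller functions $(\Lambda_0/\Lambda)h_i$. This shows that both miss probabilities lie in $[0,\ \varepsilon+\varepsilon(1+\Lambda_0)]$. ∎

## 5 Examples

### 5.1 The usual samplers

**Property 3.** *Let $n\to\infty$ with $\log^3n=o(d)$. Apply Recentering, with any $\lambda>0$, to LHS, scrambled Halton or scrambled Hammersley. Then, against random search with the same radii,*
$$\sup_{F,\,y}|\operatorname{adv}(F(O\,\cdot),y)|\to0 .$$

*Proof.* Let $z_i\in[0,1]^d$ be the points before Recentering. We first bound the density of $n^{-2}\sum_{i\ne j}\operatorname{Law}(z_i,z_j)$ by a constant $K$.

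For LHS, $K=(n/(n-1))^d$.

For Halton, let $t_l$ be the exponent of $b_l$ in $i-j$. In coordinate $l$, the pair is uniform among the pairs that share exactly $t_l$ leading digits. This set has measure $b_l^{-t_l}(1-1/b_l)$, and different values of $t_l$ give disjoint sets. At most $n^2/\prod_lb_l^{t_l}$ ordered pairs $i\neq j$ have given exponents. Since $b_l\ge l+1$, we get
$$K\le\prod_{l\le d}(1-1/b_l)^{-1}\le d+1 .$$

For Hammersley, the stratified coordinate determines $(i,j)$, and $\prod_lb_l^{t_l}\le n$. Thus $K\le nd$.

Two independent uniform directions satisfy $\mathbb P(|\rho|>\eta)\le2e^{-d\eta^2/2}$. By a union bound, with probability at least $1-1/n$,
$$\max_{i\ne j}\rho_{ij}^2\le2\log(2Kn^3)/d .$$
In all three cases this is $o(1/\log^2n)$. Apply Theorem 2(ii). ∎

### 5.2 Where designs and random search do differ

**Alignment.** Let $f(x)=|x_1-x_1^*|$ with $x^*$ uniform in the cube. Centered LHS always reaches the level $1/(2n)$, so its advantage tends to $1/e$ in every dimension. Its mean regret is $1/(4n)$, asymptotically half that of random search. If the axis is perturbed by any fixed amount of Gaussian noise, Theorem 1 bounds the limiting advantage by $1/(ed)$.

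**Low effective dimension.** Take $x_i=\sqrt d\,(\cos\frac{\pi i}n,\sin\frac{\pi i}n,0,\dots,0)$, so that $D=2$, and take $F(z)=|z_1|$. As $n,d\to\infty$, the quantity $n\min_iF(Ox_i)$ converges in law to $\frac\pi2RU$. Here $R$ is the norm of a standard planar Gaussian, and $U$ is an independent uniform variable on $[0,1]$.

At level $\sqrt{\pi/2}/n$, the success probability of the design tends to $\mathbb E\min(1,\sqrt{2/\pi}/R)>0.69$. That of random search tends to $1-1/e<0.64$. Theorem 2(i) therefore needs its hypothesis that $D$ is large.

**Correlations of order $1/\log n$.** This example follows Mittal and Ylvisaker (1975). In dimension $d=n+1$, let $x_i=\sqrt d\,(\sqrt\eta\,e_{n+1}+\sqrt{1-\eta}\,e_i)$ with $\eta=c/\log n$, and let $F(z)=-z_1$. For a standard Gaussian vector $\gamma$, the variable $-\min_iF(Ox_i)$ has the law of
$$\frac{\sqrt d}{|\gamma|}\Big(\sqrt\eta\,\gamma_{n+1}+\sqrt{1-\eta}\,\max_{i\le n}\gamma_i\Big).$$
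Under the usual normalization of Gaussian maxima, the limit is a Gumbel variable plus an independent $\mathcal N(-c,2c)$ variable. By Theorem 2(ii), random search has the limit corresponding to $c=0$. The condition $\max_{i\neq j}|\rho_{ij}|\log n\to0$ in Theorem 2(ii) is thus sharp.

## 6 Conclusion

**Theoretical results.** Away from the coordinate axes, the constant-factor gain discussed by Cauwet et al. (2019) is bounded for all designs at once, and it vanishes as the number of useless variables grows. In high dimension no useless variable is needed. For the usual samplers on a rotated objective, only the radii matter, and these are what Recentering controls.

Three questions remain open. Theorem 1 gives no rate in $n$. We do not know whether its constant is attained when $k<d$. We also do not know whether Theorem 2(i) holds under the sole assumption $D\to\infty$, with no restriction on the budget.

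**Practical recommendations.** Table 2 lists what these asymptotic results suggest.

| Context | Recommendation | Result |
|---|---|---|
| Critical variables are coordinates | Stratify along the axes | Sec. 5.2 |
| A few unknown combinations matter | Tune $P_s$; expect little from the design | Thm. 1, Cors. 1–2 |
| High dimension, no preferred axes | Tune the radii; use random directions | Thm. 2, Prop. 3 |

*Table 2: Where to spend effort.*
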